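# A Variable Selection Criterion with Worst-Case Guarantees for the Construction of Near-Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyakawa and Otsu gave three criteria that convert an expanded decision table with $L$ variables into a decision tree in $O(L^22^L)$ operations. Each criterion lacks at least one of three desirable properties (nev-free, tev-bound, qdv-bound), and each can produce a tree exponentially larger than the optimum. We give a deterministic criterion that has all three properties within the same bounds on operations and storage. It consults a precomputed guide tree, whose construction is included in these bounds. If a minimum tree has $s\ge2$ leaves, our tree has at most

$$\min\Big\{s^6,\ s^{\,1+O(\log\log L/\log(2L/\log s))}\Big\}$$

leaves. This is $s^{1+o(1)}$ when $s\le 2^{L^{1-\varepsilon}}$ for a fixed $\varepsilon>0$, and $s(\log L)^{O(1)}$ when $s$ is polynomial in $L$. For uniformly random tables with a fixed number of actions, the ratio to the optimum tends to 1 in probability.

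## 1. Introduction

A decision table assigns an action to each combination of $L$ binary conditions. A decision tree finds the action by testing one condition at a time. We consider the problem of constructing a small tree when the table is given in expanded form, that is, by all its $N=2^L$ rules. We count leaves, which outnumber internal nodes by exactly one, and write $s$ for the minimum number of leaves.

Dynamic programming finds a minimum tree in $O(L3^L)$ operations, or about $N^{1.585}$ [Bay73, ScS76, GLR99]. A variable selection method (VSM) builds a tree from the root downwards and can run in time nearly linear in $N$. Miyakawa and Otsu [MiO90] studied three criteria for it, based on activity ($\Gamma_A$), entropy ($\Gamma_H$) and discriminant analysis ($\Gamma_D$). Each uses $O(L^22^L)$ operations and $O(L2^L)$ storage. They proved that $\Gamma_A$ is nev-free and tev-bound but not qdv-bound, and that of these properties $\Gamma_H$ and $\Gamma_D$ have only the last. Their evidence on the size of the trees was experimental.

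Blanc, Lange and Tan [BLT20] later showed that selection by influence, which is $\Gamma_A$, can produce $2^{\Omega(s)}$ leaves. The same holds for the other two criteria, and enforcing the three properties does not help (Example 2.3). The standard alternative to dynamic programming is the algorithm of Ehrenfeucht and Haussler [EhH89], whose running time and tree size are both $L^{O(\log s)}$; see the account in [KST24, Section 2.1]. Better guarantees are known if the tree may err on a fraction of the rules [MeR02, BLQT21], but here every rule must be respected. We know of no earlier method that runs in time nearly linear in $N$ and guarantees a size polynomial in $s$.

In this paper we construct a criterion $\Gamma_G$ that keeps the resource bounds of [MiO90] and is nev-free, tev-bound and qdv-bound. The number $t$ of leaves of its tree satisfies the following bounds (Theorem 4.16).

- For every table, $t\le s^6$. If $s\le N^{1/17}$, then $t\le s^3$.
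- For every nonconstant table, $t\le s^{1+O(\log\log L/\log(2L/\log s))}$. For $s$ polynomial in $L$ this gives $s(\log L)^{O(1)}$, where the bound of [EhH89] is $L^{O(\log L)}$.
- For a uniformly random table with a fixed number of actions, $t/s\to1$ in probability.

Unlike the three earlier criteria, $\Gamma_G$ does not depend on the current subtable alone. It also uses a guide tree inherited from the parent node.

The construction builds on two earlier ideas. The first is to optimize a tree up to a limited depth and repeat at the unfinished leaves. Li, Liang and Mussmann [LLM20] used this to approximate the average depth of identification trees, and it also underlies lookahead heuristics such as [OKK23]. The second is to commit to a test, without backtracking, once one of its sides has been solved cheaply. This is due to [EhH89]; see also [BeP96]. We commit only when that side is solved with a very small fraction of a size budget, and we search over divisions of the budget otherwise. This is what brings the exponent close to 1. Both constructions rely on a fast test for constant subtables.

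## 2. Definitions and Preliminaries

A *table* is a map $f:\{0,1\}^L\to\{1,\dots,K\}$, where $L\ge2$ and $K\le N=2^L$. Its values are the *actions*. We use a random access machine with words of $O(L)$ bits. Logarithms are to base 2 unless written $\ln$. The terminology follows [MiO90].

### 2.1. Subtables and fixations

A *fixation* $\alpha$ gives values to some of the variables, and $|\alpha|$ is the number of these variables. The resulting *subtable* is $f\alpha$. Its *arity* is the number of variables left free. If $i$ is free in a subtable $g$, then $gi^v$ is obtained by setting $x_i=v$.

An $n$-ary table has

$$Q(n,d)=\sum_{r=0}^{d}\binom nr2^r$$

fixations of at most $d$ variables. Since $2^r\le4^d2^{-r}$ for $r\le d$, we have

$$Q(n,d)\le 4^d(3/2)^n,\qquad Q(n,n)=3^n. \tag{1}$$

The recurrence $Q(n,d)=Q(n-1,d)+2Q(n-1,d-1)$ gives the lexicographic position of such a fixation in $O(n)$ operations. Values indexed by these fixations can therefore be kept in an array of length $Q(n,d)$.

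### 2.2. Decision trees and their restrictions

In a *tree for $g$*, each internal node tests a variable that is still free at that node and has two children. Each leaf has a constant subtable and is labeled with its action. Let $\ell(T)$ be the number of leaves of $T$, and let $s(g)$ be its minimum over all trees for $g$. We write $s=s(f)$.

A VSM makes a leaf if the current subtable $g$ is constant. Otherwise it selects a free variable $i$ and continues with $gi^0$ and $gi^1$.

For a tree $T$, let $Ti^v$ be obtained by replacing every test of $i$ by its $v$-branch.

**Lemma 2.1.** *If $T$ is a tree for $g$, then $Ti^v$ is a tree for $gi^v$. Its leaves correspond to the leaves of $T$ whose paths do not set $x_i=1-v$. In particular, $s(g\alpha)\le s(g)$ for every fixation $\alpha$.*

*Proof.* The construction deletes exactly the subtrees entered by an edge $x_i=1-v$. Every input with $x_i=v$ reaches the same leaf as before. ∎

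### 2.3. Nonessential, totally essential and quasi-decisive variables

A free variable $i$ of $g$ is

- *nonessential* (nev) if $gi^0=gi^1$, and *essential* otherwise;
- *totally essential* (tev) if $gi^0$ and $gi^1$ differ at every argument;
- *quasi-decisive* (qdv) if exactly one of $gi^0,gi^1$ is constant.

A criterion is *nev-free* if it never selects a nev. It is *tev-bound* (respectively *qdv-bound*) if it selects a tev (respectively a qdv) whenever there is one. The last two requirements never conflict.

**Lemma 2.2.** *If $i$ is a qdv and $j$ is a tev of $g$, then $i=j$.*

*Proof.* Otherwise $j$ is free in a constant subtable $gi^v$, where changing $x_j$ does not change the action. ∎

The three properties do not by themselves control the size of the tree. The following example is essentially that of [BLT20, Theorem 4(a)].

**Example 2.3.** Take the actions 0 and 1. Let $f_0=z$. Let $f_h=y_h$ if $u_h\vee w_h=1$, and $f_h=f_{h-1}$ otherwise. Testing $u_h$ and $w_h$ first gives $s(f_h)\le4h+2$.

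For $h\ge1$ the table $f_h$ is balanced and has no tev and no qdv. The variable $y_h$ has strictly the largest activity and the largest correlation with $f_h$, so $\Gamma_A$, $\Gamma_H$ and $\Gamma_D$ all select it. For $h\ge2$ they then test the qdvs $u_h,w_h$ on both sides, and so reach $f_{h-1}$ twice. Their trees have at least $2^h$ leaves, even if tevs and qdvs are given priority.

## 3. A guided criterion for variable selection

From now on $f$ is nonconstant. We first describe how a guide is used, and then give three candidates for it.

**Guided criterion $\Gamma_G$.** Each nonconstant subtable $g$ met by the VSM comes with a tree $P$ for $g$, called its *guide*.

1. If $g$ has a tev or a qdv, select such a variable.
2. Otherwise, while the root variable of $P$ is a nev of $g$, replace $P$ by its 0-subtree. Then select the root variable of $P$.

If $i$ is selected, each nonconstant $gi^v$ receives the guide $Pi^v$. A replacement in step 2 keeps $P$ a tree for $g$. Since $g$ is nonconstant, $P$ never becomes a single leaf.

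The guide of $f$ is the smallest of the trees $P_1,P_2,P_3$ below; $P_2$ may be absent. For $L$ below a sufficiently large absolute constant $L_0$, we use a minimum tree instead. In the proofs we may therefore assume that $L$ is large.

**Prefix guide $P_1$.** A *$d$-prefix* of $g$ is a tree of tests of depth at most $d$ in which every leaf of depth less than $d$ has a constant subtable. A leaf with a nonconstant subtable is *open*. A $d$-prefix is *minimum* if it has the fewest leaves, open ones included.

Start with the tree $T_0$ consisting of one open leaf, and put $n_0=L$. For $j=0,\dots,4$, the tree $T_j$ has some number $m_j$ of open leaves, all of arity $n_j$. Choose the largest integer $d_j\in[0,n_j]$ such that

$$m_j\,Q(n_j,d_j)\le 2^L. \tag{2}$$

The value 0 always qualifies. Replace each open leaf by a minimum $d_j$-prefix of its subtable. This gives $T_{j+1}$, and we put $n_{j+1}=n_j-d_j$. Finally, obtain $P_1$ from $T_5$ by testing all remaining variables below each open leaf.

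**Peeling guide $P_2$.** Fix an integer $q$ with $1\le q\le L/2$, and put $\theta=q/L$. The procedure $F(g,b)$ takes a subtable $g$ and a rational *budget* $b>0$. It either returns a tree for $g$ or fails.

1. If $b<1$, fail. Otherwise, if $g$ is constant, return a leaf.
2. Call $F(gi^v,pb/L)$ for every free $i$, every $v\in\{0,1\}$ and every $p\in\{1,\dots,L-q\}$.
3. (*Peel.*) If a call with $p=q$ succeeded, take one such pair $(i,v)$ and call $F(gi^{1-v},b)$. If this call succeeds, return the two trees joined under a test of $i$. If it fails, fail without trying anything else.
4. (*Branch.*) If no call with $p=q$ succeeded, look for $i,p_0,p_1$ with $p_0+p_1\le L+1$ such that $F(gi^0,p_0b/L)$ and $F(gi^1,p_1b/L)$ both succeeded in step 2. Return their trees joined under a test of $i$. If there is no such choice, fail.

Every recursive call lowers the arity, so $F$ terminates. Put

$$A=17\lceil\log L\rceil .$$

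For $k=1,2,\dots$, as long as $Ak\le L/2$, run $F(f,2^k)$ with $q=Ak$. The first tree returned, if any, is $P_2$.

**Bottom guide $P_3$.** Put $h=\lfloor\log L\rfloor$. Test the first $L-h$ variables on every path, and attach a minimum tree for each resulting $h$-ary subtable.

None of these constructions requires knowledge of $s$.

## 4. Properties of the criterion

### 4.1. Judgement of constant tables and number of operations

Scanning every subtable considered in Section 3 would be too slow. Instead we test whether the variance of its actions vanishes.

**Lemma 4.1.** *Let $g$ be an $n$-ary subtable and let $d\le n$. For all $\alpha$ with $|\alpha|\le d$, one can decide whether $g\alpha$ is constant using a total of $O(n2^n+L\,Q(n,d))$ operations and $O(2^n+Q(n,d))$ words.*

*Proof.* For $r=1,2$, let $M_r(\alpha)$ be the sum of $g(x)^r$ over all $x$ agreeing with $\alpha$. By the equality case of the Cauchy–Schwarz inequality, $g\alpha$ is constant if and only if

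$$2^{n-|\alpha|}M_2(\alpha)=M_1(\alpha)^2 .$$

All these integers have $O(L)$ bits.

The sums for fixations using only the value 1 are given by Yates's method [Yat37]. Start from the array $g(x)^r$. For each variable $i$ in turn, add each entry with $x_i=1$ to its neighbor with $x_i=0$. At the end, the entry at $x$ is the sum over all $y\ge x$. This takes $O(n2^n)$ operations.

The remaining sums follow from

$$M_r(\alpha i^0)=M_r(\alpha)-M_r(\alpha i^1).$$

Both fixations on the right have fewer zeros than the one on the left, and neither fixes more variables. Thus each sum needs one subtraction and a constant number of array accesses. ∎

**Lemma 4.2.** *A minimum $d$-prefix of an $n$-ary subtable $g$ has at most $s(g)$ leaves. It can be found with $O(n2^n+L^2Q(n,d))$ operations and $O(2^n+Q(n,d))$ words.*

*Proof.* Cutting a minimum tree at depth $d$ gives a $d$-prefix with at most $s(g)$ leaves.

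To find a minimum prefix, apply Lemma 4.1 and then the usual dynamic program. Put $\pi(\alpha)=1$ if $|\alpha|=d$ or $g\alpha$ is constant. Otherwise put

$$\pi(\alpha)=\min_{i\text{ free}}\big(\pi(\alpha i^0)+\pi(\alpha i^1)\big).$$

Each entry needs $O(n)$ accesses of cost $O(n)$. The minimizing variables define the prefix. ∎

**Lemma 4.3.** *For $b\ge1$ and $L\ge4$, a run of $F(g,b)$ makes at most $L^{4(1+(\ln b)/\theta)}$ calls.*

*Proof.* Let $D(b)$ be the least integer $D\ge0$ with $(1-\theta)^Db<1$. For $b\ge1$ we have $D(b)\le1+(\ln b)/\theta$. Let $C(D)$ be the largest number of calls in a run with $D(b)\le D$, counting the initial call. Then $C(0)=1$.

The initial call and its successive continuations in step 3 form a chain of at most $L+1$ calls with budget $b$. Each of them makes at most $2L^2$ calls in step 2, all with budget at most $(1-\theta)b$. Hence

$$C(D)\le(L+1)\big(1+2L^2C(D-1)\big)\le L^4C(D-1),$$

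and $C(D)\le L^{4D}$. ∎

**Theorem 4.4.** *The VSM with $\Gamma_G$, including the construction of its guide, uses $O(L^22^L)$ operations and $O(L2^L)$ bits of storage.*

*Proof.* Consider $P_1$. The open leaves of $T_j$ have disjoint sets of rules, so $m_j2^{n_j}\le2^L$. By (2) and Lemma 4.2, each of the five rounds takes $O(L^22^L)$ operations and $O(2^L)$ words.

Consider $P_2$. We first apply Lemma 4.1 to $f$ with $d=\lfloor L/5\rfloor$. This is within the bounds, since $Q(L,d)\le2^{0.99L}$ by (1). A subtable with at most $d$ fixed variables is then judged by a lookup. Any other subtable has at most $2^{4L/5}$ rules and is scanned. Budgets have polynomially many bits. Thus a call costs $2^{4L/5}L^{O(1)}$ operations, apart from its recursive calls.

For $b=2^k$ and $\theta=Ak/L$, Lemma 4.3 bounds the number of calls by

$$L^4\,2^{(4\ln2)(\log L)L/A}\le L^4\,2^{L/6}.$$

All the runs together therefore take $2^{29L/30}L^{O(1)}=O(2^L)$ operations, which also bounds the number of words they use.

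Dynamic programming gives $P_3$ in $O(2^{L-h}h3^h)=O(L2^L)$ operations and $O(2^L)$ words.

Finally, at an $n$-ary node of the VSM, all nevs, tevs and qdvs are found in $O(n2^n)$ operations. The guide has at most $2^n$ leaves and is restricted in $O(2^n)$ operations. Each of the at most $L$ levels thus costs $O(L2^L)$, and depth-first execution needs $O(2^L)$ words. ∎

### 4.2. The nev-free, tev-bound and qdv-bound properties

The next lemma adapts to an arbitrary guide the known optimality of tevs and qdvs (see [MiO90, Section 2.4]).

**Lemma 4.5.** *Started on $g$ with guide $P$, the VSM with $\Gamma_G$ produces at most $\ell(P)$ leaves.*

*Proof.* We use induction on the arity. Replacements in step 2 only shrink $P$. Let $i$ be the selected variable.

Suppose that $i$ is the root variable of $P$ or a tev. Then every path of $P$ tests $i$. For a tev this holds because a leaf with $i$ free would contain two different actions. Lemma 2.1 gives $\ell(Pi^0)+\ell(Pi^1)=\ell(P)$, and induction applies.

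Suppose that $i$ is a qdv, with $gi^v$ constant. That side produces one leaf. Since $i$ is essential, $P$ tests it somewhere, so some path of $P$ sets $x_i=v$. Hence $\ell(Pi^{1-v})\le\ell(P)-1$, and induction applies again. ∎

**Theorem 4.6.** *The criterion $\Gamma_G$ is nev-free, tev-bound and qdv-bound.*

*Proof.* Both steps select essential variables. If only tevs or only qdvs are present, step 1 selects one of them. If both kinds are present, Lemma 2.2 shows that the selected variable is of both kinds. ∎

By Lemma 4.5, it remains to bound the sizes of the guides.

### 4.3. A polynomial bound for all tables

Each round in the construction of $P_1$ multiplies the number of leaves by at most $s$. We show that if $s$ is small, a few rounds remove all the variables. If $s$ is large, we can afford to test those that remain.

**Lemma 4.7.** *For $0\le j\le5$,*

$$\ell(P_1)\le s^j2^{n_j}. \tag{3}$$

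*If $s\le2^{\sigma L}$, then for $0\le j\le4$,*

$$n_{j+1}\le\max\Big\{0,\ 1.293\,n_j-\frac{(1-j\sigma)L}{2}+1\Big\}. \tag{4}$$

*Moreover, $n_{j+1}=0$ if $j\sigma L+1.585\,n_j\le L$.*

*Proof.* By Lemmas 2.1 and 4.2, a round replaces each open leaf by at most $s$ leaves. Thus $m_j\le\ell(T_j)\le s^j$. Each leaf of $T_j$ eventually becomes at most $2^{n_j}$ leaves of $P_1$, which proves (3).

By (1) and $\log(3/2)<0.586$, an integer $d\in[0,n_j]$ satisfies (2) whenever $j\sigma L+0.586n_j+2d\le L$. Therefore

$$d_j\ge\min\Big\{n_j,\ \Big\lfloor\frac{(1-j\sigma)L-0.586n_j}{2}\Big\rfloor\Big\},$$

which gives (4). The last assertion follows from $Q(n_j,n_j)=3^{n_j}$ and $\log3<1.585$. ∎

**Theorem 4.8.** *For $L\ge L_0$ we have $\ell(P_1)\le s^6$. The exponent can be replaced by 5 if $s\le2^{L/7}$, by 3 if $s\le2^{L/17}$, and by 1 if $s\le L/5$.*

*Proof.* Whenever $s\le2^{\sigma L}$, iteration of (4) gives

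$$\begin{aligned}
n_1&\le0.793L+1,\\
n_2&\le(0.526+0.5\sigma)L+O(1),\\
n_3&\le(0.181+1.647\sigma)L+O(1),
\end{aligned}$$

where the $O(1)$ terms are absolute constants.

If $s\le2^{L/17}$, take $\sigma=1/17$. Then $n_2\le0.556L+O(1)$. Since $2/17+1.585\cdot0.556<1$, Lemma 4.7 gives $n_3=0$ for large $L$. Hence $\ell(P_1)\le s^3$ by (3).

If $s\le2^{L/7}$, take $\sigma=1/7$. Then $n_3\le0.417L+O(1)$, and (4) gives $n_4\le0.254L+O(1)$. Since $4/7+1.585\cdot0.254<1$, we get $n_5=0$ and $\ell(P_1)\le s^5$.

Otherwise write $s=2^{\sigma L}$ with $\sigma>1/7$. By (3) with $j=3$,

$$\log\ell(P_1)\le(0.181+4.647\sigma)L+O(1).$$

This is at most $6\sigma L$ for large $L$, because $1.353\sigma-0.181>0.012$.

Finally, let $s\le L/5$. By (1), $d_0\ge\lfloor L/5\rfloor\ge s$. The tree $T_1$ has at most $s$ leaves, so its depth is less than $d_0$. It therefore has no open leaf and is a minimum tree. ∎

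### 4.4. An exponent close to one

A peeling step may test a variable that no minimum tree uses. The next two lemmas show that such a step cannot destroy success and costs little.

**Lemma 4.9.** *If $s(g)\le b$, then $F(g,b)$ succeeds.*

*Proof.* We use induction on the arity. We have $b\ge1$, so the assertion is clear for constant $g$. If step 3 is entered, its call succeeds by induction, since $s(gi^{1-v})\le s(g)\le b$.

Otherwise all calls with budget $\theta b$ have failed. By induction, $s(gi^v)>\theta b$ for all $i$ and $v$. Let $i$ be the root variable of a minimum tree for $g$, and put $s_v=s(gi^v)$. Then $s_0+s_1=s(g)\le b$, so both $s_v$ are less than $(1-\theta)b$.

The integers $p_v=\lceil Ls_v/b\rceil$ therefore lie in $\{1,\dots,L-q\}$. Their sum is less than $L+2$, hence at most $L+1$. Since $s_v\le p_vb/L$, the two corresponding calls succeed by induction. Thus step 4 returns a tree. ∎

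**Lemma 4.10.** *For every real $\gamma\ge1$, any tree returned by $F(g,b)$ has at most $e\,b^\gamma\exp(L\theta^\gamma)$ leaves.*

*Proof.* Put $\omega=1+\theta^\gamma+1/L$. We prove the bound $b^\gamma\omega^n$ by induction on the arity $n$. A single leaf is returned only if $b\ge1$, so it satisfies the bound.

A tree returned in step 3 has at most

$$\big((\theta b)^\gamma+b^\gamma\big)\omega^{n-1}\le b^\gamma\omega^n$$

leaves. Since $p_v/L\le1$, a tree returned in step 4 has at most

$$\big((p_0/L)^\gamma+(p_1/L)^\gamma\big)b^\gamma\omega^{n-1}\le(1+1/L)\,b^\gamma\omega^{n-1}\le b^\gamma\omega^n$$

leaves. Finally, $\omega^n\le\exp(1+L\theta^\gamma)$. ∎

**Lemma 4.11.** *Put $k=\lceil\log s\rceil$ and $\lambda=\log(L/(Ak))$. If $\lambda\ge1$, then $P_2$ exists and*

$$\ell(P_2)\le2e\,s\,(eA\lambda)^{k/\lambda}. \tag{5}$$

*Proof.* The hypothesis says that $Ak\le L/2$. By Lemma 4.9, the first successful run has some index $k'\le k$. The bound of Lemma 4.10 increases with both $b$ and $\theta$. We may therefore evaluate it at $b=2^k$ and $\theta=Ak/L=2^{-\lambda}$.

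Choose $\gamma=1+\log(A\lambda)/\lambda$. Then

$$b^\gamma=2^k(A\lambda)^{k/\lambda},\qquad L\theta^\gamma=\frac{Ak}{A\lambda}=\frac k\lambda .$$

Since $2^k\le2s$, this proves (5). ∎

**Theorem 4.12.** *There is an absolute constant $C$ such that the guide of $f$ has at most*

$$s^{\,1+C\log\log L/\log(2L/\log s)}$$

*leaves.*

*Proof.* Put $\Lambda=\log(2L/\log s)$ and $r=(\log s)/\Lambda$. We must prove a bound of the form $s(\log L)^{O(r)}$. If $s\le L/5$, the guide is minimum by Theorem 4.8. So assume $s>L/5$. For $L\ge50$ this gives

$$r\ge\frac{\log(L/5)}{\log(2L)}\ge\frac12 .$$

If $\Lambda<2\log(4A)$, Theorem 4.8 yields

$$\ell(P_1)\le s^6=s\,2^{5r\Lambda}\le s\,(4A)^{10r}.$$

If $\Lambda\ge2\log(4A)$, we use $k\le2\log s$ to obtain

$$\lambda\ge\Lambda-\log(4A)\ge\Lambda/2\ge1,\qquad k/\lambda\le4r .$$

Since $\lambda\le\log L$, Lemma 4.11 yields $\ell(P_2)\le2e\,s\,(eA\log L)^{4r}$.

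Both bounds have the required form, because $A=O(\log L)$ and $r\ge1/2$. ∎

**Note 4.13.** Lemmas 4.3 and 4.9–4.11 also hold, with the same proofs, for a partial table given by a list of $R$ vectors and their actions. A subtable is then called constant if it contains no two listed vectors with different actions. This can be tested by scanning the list. Thus, when $\lambda\ge1$, a tree satisfying (5) is found in $2^{L/6}R\,L^{O(1)}$ operations.

### 4.5. Random tables

Fix $K\ge2$, and choose the $N$ actions of $f$ independently and uniformly. A constant table receives a single leaf.

**Lemma 4.14.** $\Pr[s(f)\le N/7]\le NK^{-N/10}$.

*Proof.* We count trees with $m$ leaves. There are at most $4^m$ shapes and $K^m$ labelings of the leaves. Once the tests above it are chosen, a node of arity $n$ has $n$ possible tests.

The nodes of arity at most 8 contribute at most $8^m$ choices. There are at most $N2^{-n}$ nodes of arity $n$, and $\log n\le n$. The other nodes therefore contribute at most

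$$2^{N\sum_{n\ge9}n2^{-n}}=2^{10N/256}\le2^{0.04N}$$

choices. Since $32K\le K^6$, the number of tables with $s(f)\le N/7$ is at most

$$N(32K)^{N/7}2^{0.04N}\le NK^{0.9N}.$$

There are $K^N$ tables in all. ∎

**Theorem 4.15.** *For fixed $K\ge2$ and $\varepsilon>0$, we have $\Pr[\ell(P_3)>(1+\varepsilon)s(f)]\to0$ as $L\to\infty$.*

*Proof.* Let $c_n=2^{-n}\,\mathbb E\,s(g)$ for a uniformly random $n$-ary table $g$. The inequality $s(g)\le s(gi^0)+s(gi^1)$ gives $c_n\le c_{n-1}$, so the sequence $(c_n)$ converges.

The difference $\ell(P_3)-s(f)$ is nonnegative and has mean $(c_h-c_L)N$. By Markov's inequality and Lemma 4.14, the probability in question is at most

$$NK^{-N/10}+7(c_h-c_L)/\varepsilon .$$

This tends to 0, since $h=\lfloor\log L\rfloor\to\infty$. ∎

Lemma 4.5 and Theorems 4.4, 4.6, 4.8, 4.12 and 4.15 together give the main result.

**Theorem 4.16.** *On expanded tables with $L\ge2$ variables, the VSM with $\Gamma_G$ is deterministic and uses $O(L^22^L)$ operations and $O(L2^L)$ bits of storage. It is nev-free, tev-bound and qdv-bound. Let $t$ be the number of leaves of its tree and $s$ the minimum number of leaves.*

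1. *For every table, $t\le s^6$. If $s\le2^{L/17}$, then $t\le s^3$.*
2. *For every nonconstant table, $t\le s^{\,1+C\log\log L/\log(2L/\log s)}$, where $C$ is an absolute constant.*
3. *For uniformly random tables with a fixed number $K\ge2$ of actions, $t/s\to1$ in probability as $L\to\infty$.*

**Note 4.17.** The trees of $\Gamma_A$, $\Gamma_H$ and $\Gamma_D$, under any fixed tie-breaking, can be added as candidates for the guide within the resource bounds of [MiO90]. By Lemma 4.5, the resulting tree is never larger than any of the three.

## 5. Discussions and Conclusions

The resources used by the activity, entropy and discriminant criteria suffice both for all three static properties and for a worst-case guarantee on size. The earlier criteria can be exponential in the optimum, while $\Gamma_G$ is always polynomial in it. The exponent tends to 1 whenever

$$\frac{\log(L/\log s)}{\log\log L}\to\infty ,$$

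which includes all tables with $2\le s\le2^{L^{1-\varepsilon}}$ for a fixed $\varepsilon>0$.

The results are asymptotic. We have not optimized the exponent 6 or the constants $C$ and $L_0$, and we make no claim about practical running times for small $L$. For partial tables we have proved only the statement in Note 4.13.

Our argument does not give $t\le s^{1+o(1)}$ throughout the range $s=2^{o(L)}$. The obstacle is the factor $L^{O(1)}$ paid in Lemma 4.3 at every reduction of the budget. We leave open whether this range can be reached in $O(L^22^L)$ operations, and what the least exponent valid for all tables is within that bound.
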